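# Teaching a Black Box Learner: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Machine Teaching with a black box learner, a Teacher must lead a Learner to a target hypothesis while seeing only the hypotheses that the Learner proposes. The main theorem of [Cicalese et al., ICML 2020] says that $O(\mathcal{TS}\log m\log n)$ examples suffice with high probability, where $m$ counts the examples, $n$ counts the hypotheses, and $\mathcal{TS}$ is the size of a smallest teaching set. We first give a short, self-contained proof of this theorem, for the same algorithm and with the same failure probability. One application of Markov's inequality to the set cover potential of Alon et al. replaces the analysis of dependent Bernoulli sequences. We then use the same potential to analyse a simpler Teacher, which sends one example per round, has no parameters, never fails, and attains the same bound without guessing $n$.

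## 1 Introduction

Machine Teaching asks how few labeled examples are needed to bring a Learner to a target hypothesis. In the classic setting [8, 6] the Teacher knows the Learner's hypothesis class, so choosing the examples is a set cover problem. Dasgupta, Hsu, Poulis and Zhu [5] introduced the *black box* setting, where the class is hidden. They showed that an interactive Teacher can use online set cover [1] to stay within two logarithmic factors of the optimum.

The delicate point in the analysis is that the Learner reacts to the Teacher's random choices, and its answers determine the probabilities used later. Cicalese, Filho, Laber and Molinaro [4] identified this dependence and gave a complete analysis, based on a lemma about adapted Bernoulli sequences with a stopping time. Here we show that it is enough to look at one round at a time.

### 1.1 Notation and Model

There is a set $\mathcal X$ of $m\ge2$ examples, and a hypothesis assigns a label to each of them.

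**Teacher:** knows $\mathcal X$ and the target hypothesis $h^*$.

**Learner:** holds a class $\mathcal H$ of $n\ge 2$ hypotheses, which contains $h^*$ and is hidden from the Teacher.

Let $\mathrm{wrong}(h)=\{e\in\mathcal X: h(e)\ne h^*(e)\}$. The examples in this set *cover* $h$. A *teaching set* is a set of examples that covers every hypothesis in $\mathcal H\setminus\{h^*\}$. We fix a smallest one, $T$, and write $\mathcal{TS}=|T|$.

In round $t$ the Learner presents a hypothesis $H_t\in\mathcal H$ that is not covered by any example sent so far. The Teacher then stops or sends more correctly labeled examples. The Learner is *worst-case*: its choice may be randomized and may depend on the entire past, though not on the Teacher's future random choices. We write $\Pr_t$ and $\mathbb E_t$ for probability and expectation given the history up to and including $H_t$. Let $U_t$ be the set of hypotheses other than $h^*$ that are uncovered after round $t$, with $U_0=\mathcal H\setminus\{h^*\}$.

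Our Teachers give each example $e$ a weight, whose value after round $t$ is $W^t_e$. We put

$$D^t_e=W^t_e-W^{t-1}_e,\qquad W^t(h)=\sum_{e\in \mathrm{wrong}(h)}W^t_e .$$

Once the Teacher stops, $W^t$ and $U_t$ keep their final values. A *draw* is a random choice of at most one example. Both Teachers draw only from $\mathrm{wrong}(H_t)$, which contains no example sent before. Hence **at most $m$ rounds send examples**.

### 1.2 Contributions and Related Work

Our first contribution is a short proof of Theorem 1 of [4] (Section 2.1). The original proof attaches a stopping time and a sequence of dependent indicators to each hypothesis. It controls them through [4, Lemma 2], which is proved by summing over all trajectories of their conditional probabilities. The same lemma is used in [4, Appendix A] to complete the argument of [5], and we know of no other complete analysis in this model. Our bound on the failure probability uses only $1-x\le\exp(-x)$ and Markov's inequality at a fixed time.

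The potential we use is due to Alon, Awerbuch, Azar, Buchbinder and Naor [1]. So are the counting argument of Lemma 1 and the one-step estimate of Lemma 2, which is the usual exponential supermartingale computation; we prove both in full. In [1] the algorithm evaluates the potential in order to choose sets deterministically, which a Teacher who does not know $\mathcal H$ cannot do. Our observation is that it does not have to. The estimate holds after every history, whatever the Learner does, and a failure forces the potential to be large.

Our second contribution is a Teacher $\mathcal A_{\rm one}$ that gives the guarantees of both Theorems 1 and 2 of [4] without repeated sampling, restarts or guesses of $n$ (Section 2.2). The closest algorithm that we know is that of Berman and DasGupta [3] for online set cover. It too uses accumulated sampling probabilities as weights and does not need $n$. However, it flips a separate coin for each set, has a greedy fallback, and is analysed in expectation against an oblivious adversary. We normalize the probabilities so that exactly one example is drawn, and this is what makes the analysis short. Single random counterexamples from a fixed distribution were studied by Angluin and Dohrn [2].

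For context, Levin [7] recently showed that the ratio $\log m\log n$ is optimal for randomized online set cover, up to $\log\log$ factors, over a wide range of $m$ and $n$. We do not treat the other variants of the teaching model studied in [4].

## 2 Teaching with Worst-case Learner

### 2.1 Known Bound on the Size of $\mathcal H$

Figure 1 shows the algorithm $\mathcal A_{\rm base}$ of [4], with its weight parameter set to $\omega=m$ as in their theorem. The logarithm defining $k$ may be binary or natural, since we only need $k\ge4\ln N$.

> **Algorithm $\mathcal A_{\rm base}$**
>
> **Input:** examples $\mathcal X$ and a number $N\ge 2$.
>
> Set $k=\lceil4\log N\rceil$ and $W^0_e=\frac1{2m}$ for all $e$. In round $t=1,2,\dots$:
>
> 1. Receive $H_t$. If $H_t=h^*$, return it.
> 2. Let $\ell\ge0$ be the least integer with $2^\ell\, W^{t-1}(H_t)\ge1$. Multiply the weights in $\mathrm{wrong}(H_t)$ by $2^\ell$.
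> 3. Make $k$ independent draws, each yielding $e$ with probability $D^t_e$. (If $\sum_eD^t_e>1$, make $2k$ draws with probabilities $D^t_e/2$ instead.)
> 4. Send the examples drawn. If there are none, return FAIL.

*Figure 1: The Teacher of [4].*

The parenthesis in Step 3 settles a case that [4] leaves undefined. The increments can add up to more than 1: for $m=5$ and a first hypothesis with two errors, they add up to $1.4$. By the minimality of $\ell$ their sum is always below 2, so halving them gives a valid draw. Whenever the draw prescribed in [4] exists, it is the one we use.

**Theorem 1** ([4, Theorem 1])**.** *Let $N\ge n$. Against any worst-case Learner, $\mathcal A_{\rm base}$ sends $O(\mathcal{TS}\log N\log m)$ examples in every execution, and it returns $h^*$ with probability at least $1-\frac1N$.*

**Proof of Theorem 1.** We begin with the number of examples.

**Lemma 1.** *For every $N\ge2$, $\mathcal A_{\rm base}$ sends at most $2k\cdot\mathcal{TS}\cdot\lceil\log_2(2m)\rceil$ examples.*

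*Proof.* A round that sends examples has $\ell\ge1$, so $W^{t-1}(H_t)<1$. Charge the round to an example of $T\cap\mathrm{wrong}(H_t)$. The weight of this example is below 1 before the round and is at least doubled in it. Weights start at $\frac1{2m}$ and never decrease, so no example is charged more than $\lceil\log_2(2m)\rceil$ times. Each round sends at most $2k$ examples. □

A failure leaves a hypothesis that is heavy and still uncovered. To detect this, consider the potential

$$\Phi_t=\sum_{h\in U_t}\exp\big(k\,W^t(h)\big).\tag{1}$$

A term grows when its hypothesis gains weight, but the chance that the term disappears makes up for the growth.

**Lemma 2** (One round)**.** *Suppose that a Teacher, having seen $H_t$, fixes $W^t$ and then sends the results of independent draws, where the probabilities of drawing each example $e$ add up to $kD^t_e$. Then for every $h\in U_{t-1}$,*

$$\Pr\nolimits_t(h\in U_t)\cdot\exp\big(kW^t(h)\big)\le\exp\big(kW^{t-1}(h)\big).$$

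*Proof.* Let $q_j$ be the probability that the $j$-th draw covers $h$. Then $\sum_jq_j=kW^t(h)-kW^{t-1}(h)$, and $h$ stays uncovered with probability $\prod_j(1-q_j)\le\exp(-\sum_jq_j)$. □

**Lemma 3.** *If $N\ge n$, then $\mathcal A_{\rm base}$ returns* FAIL *with probability at most $\frac1N$.*

*Proof.* Summing Lemma 2 over $U_{t-1}$ gives $\mathbb E_t\Phi_t\le\Phi_{t-1}$, and the potential is constant once the Teacher stops. Since $W^0(h)\le\frac12$ for all $h$,

$$\mathbb E\,\Phi_{m+1}\le\Phi_0\le n\exp(k/2).$$

Every round but the last sends an example, so the algorithm stops by round $m+1$. If it fails in round $t$, then $H_t\in U_t$ and $W^t(H_t)\ge1$, so $\Phi_{m+1}=\Phi_t\ge\exp(k)$. By Markov's inequality,

$$\Pr(\text{FAIL})\le n\exp(-k/2)\le\frac n{N^2}\le\frac1N.\qquad\square$$

The algorithm returns $h^*$ unless it fails, so Lemmas 1 and 3 prove Theorem 1. □

### 2.2 Making the Algorithm Agnostic to the Size of $\mathcal H$

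Theorem 2 of [4] removes the need for $N$ by calling $\mathcal A_{\rm base}$ with $N=2^{2^i}$, for $i=1,2,\dots$, until a call succeeds. It follows from the above just as it does there. The first value $N\ge n$ is at most $n^2$, and that call, if reached, succeeds with probability at least $1-\frac1n$. By Lemma 1 and a geometric sum, the calls up to that one send $O(\mathcal{TS}\log m\log n)$ examples.

The potential also allows a direct route, which uses nothing from Section 2.1 except (1) and Lemma 2. The Teacher in Figure 2 sends one counterexample, chosen in proportion to the weights. It then adds to each weight the probability that the example just had of being chosen.

> **Algorithm $\mathcal A_{\rm one}$**
>
> **Input:** examples $\mathcal X$.
>
> Set $W^0_e=\frac1m$ for all $e$. In round $t=1,2,\dots$:
>
> 1. Receive $H_t$. If $H_t=h^*$, return it.
> 2. Let $L_t=W^{t-1}(H_t)$. Set $D^t_e=W^{t-1}_e/L_t$ for $e\in\mathrm{wrong}(H_t)$, and $D^t_e=0$ otherwise.
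> 3. Send one example drawn from the distribution $D^t$, and set $W^t=W^{t-1}+D^t$.

*Figure 2: A Teacher with no parameters.*

**Theorem 2.** *Against any worst-case Learner, $\mathcal A_{\rm one}$ always returns $h^*$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ the number $R$ of examples that it sends satisfies*

$$R\le\mathcal{TS}\cdot\log_2(m^2+1)\cdot\Big(1+\ln\frac n\delta\Big).$$

*In particular, $R=O(\mathcal{TS}\log m\log n)$ with probability at least $1-\frac1n$.*

**Proof of Theorem 2.** Each round before the last sends one new example. So $R\le m$, and $h^*$ is returned in round $R+1$. Let $L=\max\{1,L_1,\dots,L_R\}$. We show that a long execution requires $L$ to be large, and then that $L$ is rarely large.

**Lemma 4.** *In every execution, $R\le\mathcal{TS}\cdot\log_2(m^2+1)\cdot L$.*

*Proof.* Charge each round $t\le R$ to an example of $T\cap\mathrm{wrong}(H_t)$. Its weight is multiplied by $1+1/L_t\ge1+1/L\ge2^{1/L}$, because $1+x\ge2^x$ on $[0,1]$. A weight starts at $\frac1m$, never decreases, and gains at most 1 in each of at most $m$ rounds. It therefore grows by a factor of at most $m^2+1$ in total, so no example is charged more than $L\log_2(m^2+1)$ times. □

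**Lemma 5.** $\mathbb E\exp(L-1)\le n$.

*Proof.* Use the potential (1) with $k=1$. Let $Y_t=\exp(L_t)$ for $t\le R$, and $Y_t=0$ for $t>R$. In a round $t\le R$, the term of $H_t$ in $\Phi_{t-1}$ is exactly $Y_t$, and it disappears because $H_t$ is covered with certainty. Applying Lemma 2 to the other terms gives

$$\mathbb E_t\Phi_t\le\Phi_{t-1}-Y_t,$$

which also holds trivially for $t>R$. Take expectations and sum over $t=1,\dots,m$. Since $\Phi_m\ge0$ and $W^0(h)\le1$ for all $h$,

$$\mathbb E\sum_{t=1}^mY_t\le\Phi_0\le(n-1)\exp(1).$$

The lemma follows because $\exp(L)\le\exp(1)+\sum_{t=1}^mY_t$. □

By Lemma 5 and Markov's inequality, $L>1+\ln(n/\delta)$ has probability at most $\delta$. Together with Lemma 4, this proves Theorem 2. □

**A bound for every execution.** Given $N\ge n$, this Teacher also provides the guarantee of Theorem 1. Let it return FAIL, before sending, as soon as $L_t>1+2\ln N$. The proof of Lemma 4 shows that it then never sends more than $\mathcal{TS}\cdot\log_2(m^2+1)\cdot(1+2\ln N)$ examples. It fails only if the uninterrupted execution has $L>1+2\ln N$. By Lemma 5 and Markov's inequality, this has probability at most $n/N^2\le1/N$.

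## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor, *The online set cover problem*, SIAM J. Comput., 39 (2009), pp. 361–370.

[2] D. Angluin and T. Dohrn, *The power of random counterexamples*, Theor. Comput. Sci., 808 (2020), pp. 2–13.

[3] P. Berman and B. DasGupta, *Approximating the online set multicover problems via randomized winnowing*, Theor. Comput. Sci., 393 (2008), pp. 54–71. arXiv:1102.4005.

[4] F. Cicalese, S. Filho, E. Laber, and M. Molinaro, *Teaching with limited information on the learner's behaviour*, in ICML, vol. 119 of Proceedings of Machine Learning Research, 2020.

[5] S. Dasgupta, D. Hsu, S. Poulis, and X. Zhu, *Teaching a black-box learner*, in ICML, vol. 97 of Proceedings of Machine Learning Research, 2019, pp. 1547–1555.

[6] S. A. Goldman and M. J. Kearns, *On the complexity of teaching*, J. Comput. Syst. Sci., 50 (1995), pp. 20–31.

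[7] R. Levin, *An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover*, arXiv:2609.20610, 2026.

[8] A. Shinohara and S. Miyano, *Teachability in computational learning*, New Generation Comput., 8 (1991), pp. 337–347.
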